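\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\allowdisplaybreaks

\begin{document}
\title{On the Source Key Capacity of Secure Storage over Graphs\\ at and Below the Extremal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure storage over a graph, the two nodes of each edge must recover a prescribed set of sources and learn nothing about the rest. The source key capacity $C$ is the supremum of the ratio of source size to key size. Li characterized the graphs with $C=1/M$ under two hypotheses: every qualified edge requests $M$ sources, and no non-degenerate node has a common source.

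We extend this characterization to evenly loaded graphs, a class that allows common sources and unequal requests. In this class we also bound the loss caused by an internal qualified edge, and the bound is sharp. If either of Li's hypotheses is simply dropped, we prove that $C=1/M$ is undecidable for every fixed $M\ge2$. Below the extremal rate, we give a sufficient condition for achievability that applies to all graphs and all rational rates. When the edges request disjoint sets of $M$ sources, it yields the exact capacity $1/(M(2m_2-1))$, where $m_2$ is the $2$-density, provided that some subgraph attaining $m_2$ has a fractional perfect matching. Almost all graphs have this property. All converses hold for nonlinear codes.
\end{abstract}

\section{Introduction}

A storage system that lets different pairs of servers open different files usually needs randomness to keep the other files hidden. Since secret randomness is costly, one wants to know how much of it a given access pattern requires.

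We study this question in the graph model of Li and Sun \cite{LiSun}. There are $K$ sources of $L$ symbols each and a key of $L_Z$ symbols, which are encoded into the nodes of a graph. Each edge is labeled by the sources that its two nodes must recover, and these nodes must learn nothing else. The source key capacity $C$, introduced by Li \cite{Li}, is the supremum of $L/L_Z$. The main theorem of that paper \cite[Theorem 2]{Li} concerns graphs that have a non-degenerate node and satisfy two hypotheses:
\begin{itemize}
\item[(H1)] every nonempty label has exactly $M$ elements;
\item[(H2)] no non-degenerate node has a source common to all its edges.
\end{itemize}
Here a node is degenerate if all its edges have the same label. The theorem says that $C=1/M$ exactly when there is no internal qualified edge, that is, no edge that requests a source and whose ends are joined by a path avoiding that source. It gives no quantitative bound when the condition fails. Non-extremal rates, unequal labels and common sources are left open in \cite{Li}.

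For one source and a bipartite graph, the problem is conditional disclosure of secrets \cite{GIKM}. In that setting, Li et al.\ \cite{Noise} characterize key rate one. They also bound the rate of \emph{linear} codes by $(d-1)/d$ when an internal edge closes a path of length $d$, with a refinement that involves a covering parameter. The work \cite{LiSun} treats extremal storage rates with an unlimited key. Marszalik \cite{Mar} studies randomness in a different model, with secrets at nodes and shares on edges.

Our codes use the noise alignment view of \cite{LiSun,Noise,Li}, but neighboring nodes share only part of their noise. The resulting linear systems are of a kind studied in rigidity theory. Counting criteria for special cases are due to Laman \cite{Laman}, Lov\'asz and Yemini \cite{LY}, Whiteley \cite{Whiteley} and, in the language of sheaves, Vermant \cite{Vermant}. We prove the version that we need, with unequal dimensions and long blocks, using noncommutative rank \cite{FR,IQS}. Our undecidability result is a reduction from the matroid problems of K\"uhne and Yashfe \cite{KY} and Yashfe \cite{Yashfe}.

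\subsection*{Main Contributions}

We first replace (H1) and (H2) by one weaker hypothesis. After common sources are discounted, the largest request at each node should be either $0$ or a fixed number $D\ge1$. Under this hypothesis $C=1/D$ if no edge is internal, where only paths through nodes with a positive request count. Otherwise $1/C\ge D+1/(d-1)$, where $d$ is the length of a shortest offending path. The bound is attained for all $D$ and $d$ (Theorem~\ref{thm:ext}).

Next, we show that the absence of internal edges is one member of a family of sufficient conditions. The family covers all rational rates and needs no hypothesis on the graph (Theorem~\ref{thm:ach}). With a matching converse, it determines the capacity of a large class of non-extremal instances (Theorem~\ref{thm:cap}). In particular, if the edges request disjoint sets of $M$ sources, then almost all graphs with $N$ nodes and edge set $\cE$ have
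\[
C=\frac{N-2}{M(2|\cE|-N)}.
\]

Finally, we show that some hypothesis is unavoidable. For every fixed $M\ge2$, no algorithm decides whether $C=1/M$ under (H1) alone, or under (H2) alone (Theorem~\ref{thm:und}).

\section{Problem Statement and Definitions}

Let $G$ be a simple graph with node set $[N]$, edge set $\cE$ and no isolated nodes. Each edge $e$ has a label $f(e)\subseteq[K]$, of any size. The edge is \emph{qualified} if $f(e)\neq\emptyset$ and \emph{unqualified} otherwise. The sources $W_1,\dots,W_K\in\mathbb F_q^L$ and the key $Z\in\mathbb F_q^{L_Z}$ are independent and uniform. We write $W_J=(W_k)_{k\in J}$ and $W=W_{[K]}$, and measure entropy in $q$-ary units.

A \emph{secure storage code} stores a function $V_i$ of $(W,Z)$ at each node $i$, so that every edge $e=\{i,j\}$ satisfies
\begin{align}
\text{(Correctness)}\quad &H(W_{f(e)}\mid V_i,V_j)=0,\label{dec}\\
\text{(Security)}\quad &I(V_i,V_j;W_{[K]\setminus f(e)}\mid W_{f(e)})=0.\label{sec}
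\end{align}
The \emph{source key capacity} $C$ is the supremum of $L/L_Z$ over all such codes. As in \cite{Li}, the designer chooses $q$ and $L$, and the sizes of the $V_i$ are unrestricted.

\subsection{Graph Definitions}

For $\cF\subseteq\cE$, let $\cV(\cF)$ be the set of nodes met by $\cF$. Let $\cU_k=\{e:k\notin f(e)\}$ be the set of edges from which $W_k$ is hidden.

\begin{definition}[Residual Labels and Loads]
The \emph{common sources} of node $i$ are $\cC(i)=\bigcap_{e\ni i}f(e)$. The \emph{residual label} of $e=\{i,j\}$ is
\[
g(e)=f(e)\setminus(\cC(i)\cup\cC(j)).
\]
The \emph{load} of $i$ is $D_i=\max_{e\ni i}|g(e)|$, and $D=\max_iD_i$. The \emph{core} is the set of nodes of positive load. The graph is \emph{evenly loaded} if $D_i\in\{0,D\}$ for all $i$.
\end{definition}

A node may store its common sources in the clear, so only residual labels call for a key. The case $D=0$ is the keyless case of \cite[Theorem 3]{Li}.

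\begin{definition}[Internal Edges]
An edge $e$ is \emph{internal} if, for some $k\in f(e)$, its ends are joined by a path with all edges in $\cU_k$ and all nodes in the core. If internal edges exist, $d\ge2$ denotes the least number of edges on such a path, over all $e$ and $k$.
\end{definition}

The next definition generalizes connectivity. The number $\kappa$ will be the key size, and $h_i$ the amount of key used at node $i$, both in units of $L$.

\begin{definition}[Key Profiles and Gains]
A \emph{key profile} consists of rational numbers $\kappa>0$ and $h_1,\dots,h_N\in[0,\kappa]$. Its \emph{rank function} is
\begin{equation}\label{rank}
r(\cF)=\min\sum_t\Big(\sum_{i\in\cV(\cF_t)}h_i-\kappa\Big)^{+},
\end{equation}
where the minimum is over all partitions $\{\cF_t\}$ of $\cF$, and $r(\emptyset)=0$. The \emph{gain} of $e$ for source $k$ is $\gamma_k(e)=r(\cU_k\cup\{e\})-r(\cU_k)$.
\end{definition}

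\begin{definition}[$2$-Density]
If $G$ has two adjacent edges, its \emph{$2$-density} is
\[
m_2=\max_{\cF\subseteq\cE,\ |\cF|\ge2}\frac{|\cF|-1}{|\cV(\cF)|-2}\ \ge 1.
\]
A set $\cF$ attaining the maximum is \emph{densest}. A \emph{fractional perfect matching} of $\cF$ is a vector $(y_e)_{e\in\cF}\ge0$ with $\sum_{e\ni i}y_e=1$ for all $i\in\cV(\cF)$.
\end{definition}

\section{Results}

\subsection{Evenly Loaded Graphs and the Gap Below $C=1/D$}

\begin{theorem}\label{thm:ext}
Let $G$ be evenly loaded with $D\ge1$. Then $C=1/D$ if and only if $G$ has no internal edge. If it has one, then
\begin{equation}\label{gap}
\frac1C\ge D+\frac1{d-1}.
\end{equation}
For all $D\ge1$ and $d\ge2$, equality holds for some graph that satisfies (H1) and (H2) with $M=D$.
\end{theorem}

\begin{remark}
Under (H1) and (H2), an edge with a degenerate end has $g(e)=\emptyset$, and every other edge has $g(e)=f(e)$. Such graphs are evenly loaded with $D\in\{0,M\}$, so Theorem~\ref{thm:ext} extends \cite[Theorem 2]{Li}. It also covers, for instance, all graphs with $D=1$, whatever their labels and common sources.

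The restriction of paths to the core is needed in \cite{Li} as well. A triangle with labels $\{1\},\emptyset,\emptyset$ has the rate-one code $(Z,Z+W_1,0)$. The convention in \cite{Li} is to discard degenerate nodes, and it must be applied to all nodes of load zero.
\end{remark}

\begin{example}\label{ex:gap}
The following graph attains \eqref{gap}. Take a cycle on nodes $0,1,\dots,d$. Label $\{0,d\}$ by $\{1,\dots,M\}$, label $\{0,1\}$ by $\{2,\dots,M+1\}$, and leave its other edges unqualified. For $2\le i\le d-1$, join $i$ to a new node $i'$ by an edge labeled with $M$ new sources. Finally, attach a new leaf to every node by an unqualified edge. No node has a common source, $D=M$, and the shortest offending path has $d$ edges.

Let $L=d-1$, $W_1=(a_1,\dots,a_{d-1})$ and $W_{M+1}=(b_2,\dots,b_d)$. The key is $(z_1,\dots,z_d,Z')$, where $Z'$ has $(M-1)L$ symbols. Set
\begin{align*}
V_0&=\big(z_1,\dots,z_d,\ Z'+(W_2,\dots,W_M)\big),\\
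V_i&=\big((z_j+a_j)_{j<i},\ (z_j+b_j)_{j>i},\ Z'\big),\qquad 1\le i\le d.
\end{align*}
Node $i'$ stores the sum of $V_i$ and the $ML$ source symbols of its edge. Leaves store nothing.

The pairs $(V_0,V_1)$ and $(V_0,V_d)$ determine their labels and involve no other source. For $i\ge1$, the distinct symbols in $(V_i,V_{i+1})$ carry distinct key symbols, so this pair is independent of $W$. Every single node is also independent of $W$, which makes the remaining edges secure. Here $L_Z=ML+1$, so $L_Z/L=M+1/(d-1)$.
\end{example}

\subsection{Arbitrary Graphs and Arbitrary Rates}

\begin{theorem}\label{thm:ach}
Let $G$ be any labeled graph, and fix a key profile. Suppose that, for every edge $e$, the elements of $g(e)$ can be ordered as $k_1,k_2,\dots$ with $\gamma_{k_s}(e)\ge s$ for all $s$. Then, for some $L$, there is a linear secure storage code with $L_Z=\kappa L$ over every sufficiently large prime field. In particular, $C\ge1/\kappa$.
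\end{theorem}

\begin{remark}
For an evenly loaded graph and the profile $\kappa=D$, $h_i=D_i$, the condition says that no edge is internal. For $\kappa=3$ and $h_i=2$, formula \eqref{rank} is the rank function of the plane rigidity matroid \cite{LY}. Thus, for labels of size at most one, $C\ge1/3$ whenever no edge requesting $W_k$ lies in the closure of $\cU_k$ in that matroid.
\end{remark}

\subsection{Disjoint Labels and Graphs with $C=1/(M(2m_2-1))$}

\begin{theorem}\label{thm:cap}
Suppose that $G$ has two adjacent edges and that all labels have size at most $M$. Then
\begin{equation}\label{cap}
C\ge\frac1{M(2m_2-1)}.
\end{equation}
Suppose in addition that the labels are pairwise disjoint and all have size $M$.
\begin{enumerate}
\item If some densest edge set has a fractional perfect matching, then \eqref{cap} is an equality.
\item If $G$ contains a cycle, then $C$ is at most twice the right side of \eqref{cap}.
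\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
With pairwise disjoint labels of size $M$, we have $C=(N-2)/(M(2|\cE|-N))$ for
\begin{enumerate}
\item every $\Delta$-regular graph, $\Delta\ge2$, in which at least $2\Delta-2$ edges leave each node set $S$ with $3\le|S|\le N-2$;
\item a fraction $1-o(1)$ of all graphs on $N$ nodes, as $N\to\infty$.
\end{enumerate}
With arbitrary labels of size at most $M$, every graph of maximum degree $\Delta\ge2$ has $C\ge1/(M(\Delta+1))$, and this bound is best possible.
\end{corollary}

\begin{example}
Give each edge of the complete graph on $N\ge3$ nodes its own source. Then $C=1/N$, and an optimal code can be written down. Take a prime $q>N$ and write $W_{\{c,i\}}=(w_{c,i},w_{i,c})$. For each $c$, node $c$ stores two key symbols $z_c,z'_c$, and every node $i\ne c$ stores $z_c+iz'_c+w_{c,i}$. The edge $\{i,j\}$ recovers $w_{i,j}$ and $w_{j,i}$. For any other $c$, its two symbols have independent masks. Here $L=2$ and $L_Z=2N$.
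\end{example}

\begin{example}\label{ex:bip}
The matching hypothesis cannot be omitted. Give each edge $(s,t)$ of the complete bipartite graph $K_{a,b}$ its own source. Store $Z_s$ at node $s\in[a]$ and $(Z_s+W_{s,t})_{s\in[a]}$ at node $t\in[b]$. This shows $1/C\le a$, whereas $2m_2-1\ge(2ab-a-b)/(a+b-2)$, which tends to $2a-1$ as $b\to\infty$. So the factor two in Theorem~\ref{thm:cap} cannot be lowered either.
\end{example}

\subsection{Undecidability of $C=1/M$}

\begin{theorem}\label{thm:und}
Fix $M\ge2$. In each of the following classes, no algorithm decides whether a given graph has $C=1/M$:
\begin{enumerate}
\item graphs with $D=M$ in which every label has size $M$;
\item graphs with $D=M$ that satisfy (H2) and have label sizes in $\{0,1,M\}$;
\item graphs in which every label has size at most one.
\end{enumerate}
\end{theorem}

In the first two classes $C\le1/M$ always holds, by Lemma~\ref{lem:basic} below, so the question is again whether the extremal rate is attained. In the third class, $C=1$ is decided by a connectivity test, while $C=1/2$ is undecidable.

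\section{Proof of Theorem~\ref{thm:ext}}

Sharpness follows from Example~\ref{ex:gap} once \eqref{gap} is proved. The next lemma is used in all our converses. Its first assertion is \cite[Lemma 1]{LiSun}.

\begin{lemma}[Basic Entropy Bounds]\label{lem:basic}
In every secure storage code, the law of $V_i$ given $W=w$ depends only on $w_{\cC(i)}$. For every node set $S\ni i$ and every edge $e=\{i,j\}$,
\begin{gather}
D_iL\le H(V_i\mid W)\le H(V_S\mid W)\le L_Z,\label{node}\\
H(V_i,V_j)=|f(e)|L+H(V_i,V_j\mid W).\label{pair}
\end{gather}
\end{lemma}

\begin{IEEEproof}
By \eqref{sec}, the law of $(V_i,V_j)$ given $W=w$ depends only on $w_{f(e)}$. Together with \eqref{dec}, this gives \eqref{pair}. If $k\notin\cC(i)$, some edge at $i$ omits $k$, so changing $w_k$ does not change the law of $V_i$. Changing one coordinate at a time proves the first assertion.

Choose $e=\{i,j\}$ with $|g(e)|=D_i$, and let $W'$ consist of the sources outside $g(e)$. It includes the common sources of both nodes. Hence
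\[
D_iL=H(W_{g(e)}\mid V_j,W')\overset{\eqref{dec}}{\le}H(V_i\mid W')=H(V_i\mid W).
\]
The rest of \eqref{node} holds because $V_S$ is a function of $(W,Z)$.
\end{IEEEproof}

\subsection{Proof of the ``Only If'' Part}

Let $0,1,\dots,d$ be a path in the core with edges in $\cU_k$, where $k\in f(\{0,d\})$. Let $W'$ consist of all sources except $W_k$, and put $\theta=H(V_0,\dots,V_d\mid W)\le L_Z$. Security gives
\[
H(V_{i-1},V_i\mid W')=H(V_{i-1},V_i\mid W)\le\theta,
\]
and \eqref{node} gives $H(V_i\mid W')\ge DL$. Since $(V_0,V_d)$ determines $W_k$, submodularity yields
\begin{align*}
L+\theta=H(V_0,\dots,V_d\mid W')
&\le\sum_{i=1}^dH(V_{i-1},V_i\mid W')-\sum_{i=1}^{d-1}H(V_i\mid W')\\
&\le d\theta-(d-1)DL.
\end{align*}
Thus $L_Z\ge\theta\ge DL+L/(d-1)$, which is \eqref{gap}. This is a quantitative form of the path argument in \cite{Li}.

\subsection{Proof of the ``If'' Part}

By \eqref{node}, $C\le1/D$. For achievability we apply Theorem~\ref{thm:ach}, proved in the next section, with $\kappa=D$ and $h_i=D_i$.

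Let $\rk(\cF)$ be the largest size of a forest formed by edges of $\cF$ inside the core. A block $\cF_t$ in \eqref{rank} costs at least $D\rk(\cF_t)$, so $r(\cF)\ge D\rk(\cF)$. Equality is attained by grouping the edges inside the core into connected components and making every other edge a singleton.

If $k\in g(e)$, both ends of $e$ lie in the core. Since $e$ is not internal, adding it to $\cU_k$ raises $\rk$ by one. Hence $\gamma_k(e)=D\ge|g(e)|$, and Theorem~\ref{thm:ach} gives $C\ge1/D$.

\section{Proof of Theorem~\ref{thm:ach}}

Node $i$ will use a generic subspace of the key space, of dimension $h_iL$. The main task is to show that \eqref{rank} counts the independent alignment constraints that a set of edges then imposes.

\subsection{An Extremal Property of Partitions}

Let $\Omega$ be a finite set. For $A\subseteq\Omega$, let $U(A)$ be the space of vectors in $\R^\Omega$ that are supported on $A$ and have coordinate sum zero. A \emph{partition space} is a space $\bigoplus_tU(\Omega_t)$, where $\{\Omega_t\}$ is a partition of $\Omega$.

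\begin{lemma}[Partition Spaces Are Optimal]\label{lem:part}
Let $A_i\subseteq\Omega$ be finitely many nonempty sets, let $h_i\ge0$, and let $\kappa>0$. For subspaces $T\subseteq U(\Omega)$ put
\[
\sigma(T)=\sum_ih_i\dim(T\cap U(A_i)),\qquad \Phi(T)=\sigma(T)-\kappa\dim T.
\]
Then $\Phi$ attains its maximum at a partition space.
\end{lemma}

The proof looks for an inner product that balances the projections onto the spaces $U(A_i)$, as in the scaling approach to Brascamp--Lieb inequalities \cite{GGOW}. The point is that the search can be confined to graph Laplacians.

\begin{IEEEproof}
We use induction on $|\Omega|$. If no $i$ has both $h_i>0$ and $|A_i|\ge2$, then $\sigma=0$ and the partition space $T=0$ is optimal. This covers $|\Omega|=1$. Assume from now on that such an $i$ exists.

\textbf{Schur complements.} A \emph{Laplacian} is a symmetric matrix indexed by $\Omega$ with zero row sums and nonpositive off-diagonal entries. It is positive semidefinite, and its range is the partition space of the connected components of its support graph. Negative powers of a Laplacian are taken on its range.

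Let $Q$ be a Laplacian whose off-diagonal entries are all negative. Let $S_i(Q)$ be its Schur complement onto $A_i$, padded with zeros, so that
\begin{equation}\label{schur}
x^{\mathsf T}S_i(Q)x=\min\{y^{\mathsf T}Qy:\ y|_{A_i}=x|_{A_i}\}.
\end{equation}
Eliminating an index $c$ replaces $Q_{ab}$ by $Q_{ab}-Q_{ac}Q_{cb}/Q_{cc}$. This preserves zero row sums and negative off-diagonal entries. So $S_i(Q)$ is a Laplacian, and it depends continuously on $Q$.

The right side of \eqref{schur} is the squared distance from $Q^{1/2}x$ to $Q^{1/2}\R^{\Omega\setminus A_i}$. The orthogonal complement of the latter space in $U(\Omega)$ is $Q^{-1/2}U(A_i)$. If $\Pi_i$ is the orthogonal projection onto this complement, then
\begin{equation}\label{proj}
S_i(Q)=Q^{1/2}\Pi_iQ^{1/2}.
\end{equation}
In particular, $0\preceq S_i(Q)\preceq Q$, and $S_i(Q)$ has range $U(A_i)$.

\textbf{A fixed point.} Put $\Psi(Q)=\sum_ih_iS_i(Q)$, which is a nonzero Laplacian. Let $\mathcal K$ be the compact convex set of Laplacians of trace one, and fix $Q_*\in\mathcal K$ with all off-diagonal entries negative. For $0<\epsilon<1/2$, the map
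\[
Q\longmapsto(1-\epsilon)\frac{\Psi(Q)}{\tr\Psi(Q)}+\epsilon Q_*
\]
is a continuous self-map of $(1-\epsilon)\mathcal K+\epsilon Q_*$. By Brouwer's theorem it has a fixed point $Q_\epsilon$. Thus
\begin{equation}\label{fix}
\Psi(Q_\epsilon)=\lambda_\epsilon(Q_\epsilon-\epsilon Q_*)\preceq\lambda_\epsilon Q_\epsilon,
\qquad 0<\lambda_\epsilon=\frac{\tr\Psi(Q_\epsilon)}{1-\epsilon}\le2\sum_ih_i.
\end{equation}
By \eqref{proj}, the projections belonging to $Q_\epsilon$ satisfy $\sum_ih_i\Pi_i\preceq\lambda_\epsilon I$.

Given $T$, let $\Pi$ be the orthogonal projection onto $Q_\epsilon^{-1/2}T$. The ranges of $\Pi$ and $\Pi_i$ share a subspace of dimension $\dim(T\cap U(A_i))$, so $\tr(\Pi\Pi_i)$ is at least this dimension. Therefore
\[
\sigma(T)\le\sum_ih_i\tr(\Pi\Pi_i)\le\lambda_\epsilon\dim T.
\]

\textbf{The limit.} Along a sequence $\epsilon\to0$ we may assume $Q_\epsilon\to Q_0\in\mathcal K$, $\lambda_\epsilon\to\lambda$ and $S_i(Q_\epsilon)\to S_i$. Then
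\begin{equation}\label{slope}
\sigma(T)\le\lambda\dim T\quad\text{for all }T.
\end{equation}
Also $\sum_ih_iS_i=\lambda Q_0$ by \eqref{fix}, and $0\preceq S_i\preceq Q_0$. The range $T_0$ of $Q_0$ is a nonzero partition space. The range of $S_i$ lies in $T_0\cap U(A_i)$, and the eigenvalues of $Q_0^{-1/2}S_iQ_0^{-1/2}$ lie in $[0,1]$. Hence
\[
\lambda\dim T_0=\sum_ih_i\tr\big(Q_0^{-1/2}S_iQ_0^{-1/2}\big)\le\sigma(T_0).
\]
So $T_0$ attains equality in \eqref{slope}.

\textbf{Contraction.} If $\lambda\le\kappa$, then $\Phi\le0$ and $T=0$ is optimal. Otherwise, \eqref{slope} gives $\Phi(T\cap T_0)\le(\lambda-\kappa)\dim T_0=\Phi(T_0)$. Each function $T\mapsto\dim(T\cap U(A_i))$ is supermodular, so
\[
\Phi(T+T_0)\ge\Phi(T)+\Phi(T_0)-\Phi(T\cap T_0)\ge\Phi(T).
\]
It therefore suffices to maximize over $T\supseteq T_0$.

Let $\bar\Omega$ be the set of blocks of the partition defining $T_0$, so that $|\bar\Omega|<|\Omega|$. Let $\bar A_i$ be the set of blocks that meet $A_i$. The map $p:\R^\Omega\to\R^{\bar\Omega}$ that sums over each block has kernel $T_0$ and maps $U(A_i)$ onto $U(\bar A_i)$. For $T\supseteq T_0$, it maps $T\cap U(A_i)$ onto $pT\cap U(\bar A_i)$. It follows that
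\[
\Phi(T)=\Phi(T_0)+\bar\Phi(pT),
\]
where $\bar\Phi$ is defined from the sets $\bar A_i$. By induction, $\bar\Phi$ is maximized by a partition space. Its preimage under $p$ is a partition space that maximizes $\Phi$.
\end{IEEEproof}

\subsection{Generic Noise Spaces}

We use the min--max theorem for noncommutative rank.

\begin{fact}[\cite{FR}, {\cite[Theorem 1.5]{IQS}}]\label{fact:nc}
Let $\cB$ be a linear space of linear maps between two finite-dimensional rational vector spaces. Put $c=\max_X(\dim X-\dim\cB X)$, where $X$ ranges over the subspaces of the domain and $\cB X$ is the span of the images of $X$. Then, for some $t\ge1$, some map in $\cB\otimes\Q^{t\times t}$ has a kernel of dimension $ct$.
\end{fact}

The theorem is stated in \cite{IQS} for square matrices, and padding with zeros gives the form above. By taking direct sums, $t$ may be replaced by any of its multiples. The way we apply it parallels Crawley-Boevey's theorem on maps to a general quiver representation \cite{CB}.

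Orient the edges of $G$ arbitrarily. Given subspaces $\cN_i\subseteq\Q^{\kappa L}$ and an edge $e$ from $i$ to $j$, put $\cN_e=\cN_i\cap\cN_j$. Let $\partial_e:\cN_e\to\bigoplus_{n\in[N]}\cN_n$ place $z$ in position $i$ and $-z$ in position $j$. Put $\Lambda_\cF=\sum_{e\in\cF}\partial_e\cN_e$.

\begin{lemma}[Rank of the Alignment Constraints]\label{lem:rank}
For every key profile, there are an integer $L\ge1$ and subspaces $\cN_i\subseteq\Q^{\kappa L}$ of dimension $h_iL$ such that $\dim\Lambda_\cF=r(\cF)L$ for all $\cF\subseteq\cE$.
\end{lemma}

\begin{IEEEproof}
Since \eqref{rank} is homogeneous, we may scale the profile to be integral. Put $a_i=\kappa-h_i$, and $\mu(e)=h_i+h_j-\kappa$ for $e=\{i,j\}$. Let $\cN_i=\ker B_i$ with $B_i\in\Q^{a_iL\times\kappa L}$. We impose finitely many nonempty Zariski-open conditions on $(B_i)$. Since $\Q$ is infinite, they can be met simultaneously.

First, we require that each $B_i$ has full row rank and that
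\[
\dim\sum_{i\in S}\cN_i=L\min\Big\{\kappa,\sum_{i\in S}h_i\Big\}\quad\text{for all }S\subseteq[N].
\]
Then $\dim\cN_e=\mu(e)^+L$. For any edge set $\cF_t$, the space $\Lambda_{\cF_t}$ lies in the kernel of the summation map $\bigoplus_{i\in\cV(\cF_t)}\cN_i\to\Q^{\kappa L}$. This kernel has dimension $L(\sum_{i\in\cV(\cF_t)}h_i-\kappa)^+$. Summing over a partition gives $\dim\Lambda_\cF\le r(\cF)L$.

For the reverse inequality, we may assume that $\cF\neq\emptyset$ and that $\mu(e)>0$ on $\cF$. Indeed, an edge with $\mu(e)\le0$ adds nothing to $\Lambda_\cF$ and costs nothing as a singleton block in \eqref{rank}. Write $\mu(\cF)=\sum_{e\in\cF}\mu(e)$. We must show that the kernel of
\begin{equation}\label{bd}
\bigoplus_{e\in\cF}\cN_e\longrightarrow\Lambda_\cF,\qquad(z_e)\longmapsto\sum_e\partial_ez_e,
\end{equation}
has dimension at most $(\mu(\cF)-r(\cF))L$.

For $i\in\cV(\cF)$, let $A_i$ be the set of edges of $\cF$ at $i$. Let $\pi_i:\Q^\cF\to\Q^\cF$ multiply coordinate $e$ by $1$, $-1$ or $0$ according as $e$ leaves $i$, enters $i$ or misses $i$. Then $\sum_i\pi_i=0$. Let $\mathcal Y=\{y:\pi_iy\in U(A_i)\text{ for all }i\}$ be the space of circulations. Let $\cB$ be the space of all maps
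\[
(\pi_i\otimes B_i')_i:\ \mathcal Y\otimes\Q^\kappa\longrightarrow\bigoplus_i\Q^\cF\otimes\Q^{a_i},\qquad B'_i\in\Q^{a_i\times\kappa}.
\]
The space $\cB\otimes\Q^{L\times L}$ consists of the maps $(\pi_i\otimes B_i)_i$. The kernel of such a map consists of the vector-valued circulations $(z_e)$ with $B_iz_e=0$ for $i\in e$. This is exactly the kernel of \eqref{bd}.

We now bound the number $c$ in Fact~\ref{fact:nc}. Given $X\subseteq\mathcal Y\otimes\Q^\kappa=\mathcal Y^\kappa$, let $Y\subseteq\mathcal Y$ be the span of all components of its vectors. Put $T_i=\pi_iY$ and $T=\sum_iT_i$. Clearly $\dim X\le\kappa\dim Y$. Taking tuples $(B_i')$ with a single nonzero entry shows that $\cB X=\bigoplus_iT_i\otimes\Q^{a_i}$. The map $y\mapsto(\pi_iy)_i$ embeds $Y$ in the kernel of the summation map $\bigoplus_iT_i\to T$, so $\dim Y\le\sum_i\dim T_i-\dim T$. Therefore
\[
\dim X-\dim\cB X\le\sum_ih_i\dim T_i-\kappa\dim T\le\Phi(T\otimes\R),
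\]
with $\Phi$ as in Lemma~\ref{lem:part} for $\Omega=\cF$. At the space of a partition $\{\cF_t\}$, the value of $\Phi$ is
\begin{align*}
\sum_t\Big(\sum_{i\in\cV(\cF_t)}h_i(|A_i\cap\cF_t|-1)-\kappa(|\cF_t|-1)\Big)
&=\mu(\cF)-\sum_t\Big(\sum_{i\in\cV(\cF_t)}h_i-\kappa\Big)\\
&\le\mu(\cF)-r(\cF).
\end{align*}
The last step uses $\mu>0$, which makes each term of the subtracted sum positive. By Lemma~\ref{lem:part}, $c\le\mu(\cF)-r(\cF)$.

Let $L$ be a common multiple of the integers $t$ given by Fact~\ref{fact:nc} for the various $\cF$. For each $\cF$, the required bound on the kernel is then a nonempty open condition on $(B_i)$. We impose all of them.
\end{IEEEproof}

\subsection{Code Construction}

Take $L$ and $\cN_i$ from Lemma~\ref{lem:rank}. We first describe the code with rational coefficients.

\textbf{Encoding.} For each source symbol $W_{k,l}$, $l\in[L]$, choose a linear functional $\varphi^{k,l}$ on $\bigoplus_i\cN_i$ that vanishes on $\Lambda_{\cU_k}$. Let $\varphi_i^{k,l}$ be its restriction to the $i$th summand. Node $i$ stores $W_{\cC(i)}$ and the symbols
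\begin{equation}\label{code}
V_i(z)=z^{\mathsf T}Z+\sum_{k,l}\varphi_i^{k,l}(z)W_{k,l}
\end{equation}
for $z$ in a basis of $\cN_i$. By linearity it knows $V_i(z)$ for all $z\in\cN_i$.

\textbf{Correctness.} Let $e$ go from $i$ to $j$. For $z\in\cN_e$, the two nodes can compute
\[
V_i(z)-V_j(z)=\sum_{k,l}\varphi^{k,l}(\partial_ez)W_{k,l}.
\]
Terms with $k\notin f(e)$ vanish, and terms with $k\in\cC(i)\cup\cC(j)$ are known. So decoding succeeds if the functionals $\varphi^{k,l}\circ\partial_e$, for $k\in g(e)$ and $l\in[L]$, are linearly independent.

As $\varphi$ ranges over the functionals that vanish on $\Lambda_{\cU_k}$, the functional $\varphi\circ\partial_e$ ranges over a space of dimension
\[
\dim\Lambda_{\cU_k\cup\{e\}}-\dim\Lambda_{\cU_k}=\gamma_k(e)L.
\]
Since $\gamma_{k_s}(e)L\ge sL$, independent functionals can be chosen greedily, $L$ at a time, in the order $k_1,k_2,\dots$. Independence at $e$ is thus a nonempty Zariski-open condition on the linear space of all choices $(\varphi^{k,l})$. One rational choice satisfies it at every edge.

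\textbf{Security.} For $k\notin f(e)$, the functionals $\varphi_i^{k,l}$ and $\varphi_j^{k,l}$ agree on $\cN_i\cap\cN_j$. They therefore have a common extension $z\mapsto z^{\mathsf T}x^{k,l}$ to $\Q^{\kappa L}$. By \eqref{code}, $(V_i,V_j)$ is a linear function of $W_{f(e)}$ and
\[
Z_e=Z+\sum_{k\notin f(e)}\sum_lx^{k,l}W_{k,l}.
\]

These representations and the decoding rules are finitely many identities between rational matrices. They remain valid modulo every prime $q$ that divides none of the denominators. Over $\mathbb F_q$, the vector $Z_e$ is uniform and independent of $W$, which gives \eqref{sec}. The key has $\kappa L$ symbols, so Theorem~\ref{thm:ach} is proved.

\section{Proof of Theorem~\ref{thm:cap}}

\subsection{Achievability}

Take $\kappa=M(2m_2-1)$ and $h_i=Mm_2$. Since $m_2\ge1$, we have $h_i\le\kappa$. Every nonempty $\cF$ satisfies
\[
\sum_{i\in\cV(\cF)}h_i-\kappa=M\big(m_2(|\cV(\cF)|-2)+1\big)\ge M|\cF|,
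\]
with equality for a single edge. Hence $r(\cF)=M|\cF|$, and $\gamma_k(e)=M$ for all $k\in g(e)$. Theorem~\ref{thm:ach} gives \eqref{cap}.

\subsection{Converse}

Suppose that the labels are disjoint and of size $M$. Let $\cF$ be densest, and put $S=\cV(\cF)$, $s=|S|$ and $\theta=H(V_S\mid W)\le L_Z$. The nodes of $S$ determine $M|\cF|$ sources, so
\begin{equation}\label{total}
H(V_S)=\theta+I(V_S;W)\ge\theta+|\cF|ML.
\end{equation}

Let $y$ be a fractional perfect matching of $\cF$. Its total weight is $s/2$. The fractional form of Shearer's inequality \cite{CGFS}, followed by \eqref{pair}, gives
\[
H(V_S)\le\sum_{e=\{i,j\}\in\cF}y_eH(V_i,V_j)\le\frac s2(ML+\theta).
\]
Combining this with \eqref{total}, we obtain
\[
L_Z\ge\theta\ge ML\,\frac{2|\cF|-s}{s-2}=ML(2m_2-1).
\]
This proves part 1.

If $G$ has a cycle, then $m_2>1$. A densest $\cF$ then has no node of degree one, since deleting its edge would increase the ratio. As the labels are disjoint, $\cC(i)=\emptyset$ for $i\in S$. By Lemma~\ref{lem:basic}, $H(V_i)=H(V_i\mid W)\le\theta$, so $H(V_S)\le s\theta$. Now \eqref{total} gives
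\[
\frac{L_Z}{ML}\ge\frac{|\cF|}{s-1}\ge\frac{|\cF|-1}{s-2}-\frac12=\frac{2m_2-1}2,
\]
where the second inequality is equivalent to $|\cF|\le\binom s2$. This proves part 2.

\subsection{Proof of Corollary~\ref{cor}}

For the two exact statements, it suffices to show that $\cE$ is densest and has a fractional perfect matching. Let $S$ be a set of $s\ge3$ nodes, and let $e(S)$ be the number of edges inside it.

In a $\Delta$-regular graph, $y_e=1/\Delta$ is a fractional perfect matching. If $b(S)$ edges leave $S$, then
\[
2\,\frac{e(S)-1}{s-2}-1=\Delta-1+\frac{2\Delta-2-b(S)}{s-2}.
\]
The last fraction is nonpositive for $s\le N-2$. For $s=N-1$ it equals $(\Delta-2)/(N-3)$, which is at most its value $(2\Delta-2)/(N-2)$ for $s=N$. So $\cE$ is densest.

With probability $1-o(1)$, a uniformly random graph has a Hamilton cycle, has minimum degree $\delta=(1/2-o(1))N$, and has $e(S)=s^2/4+o(N^2)$ uniformly in $S$ \cite{Bollobas}. Weight $1/2$ on the cycle is a fractional perfect matching. Put $m=(|\cE|-1)/(N-2)=(1/4+o(1))N$. For large $N$ there are three cases.
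\begin{itemize}
\item If $s\le N/3$, then $(e(S)-1)/(s-2)\le(s+1)/2<m$.
\item If $N/3<s\le2N/3$, this ratio is $s/4+o(N)<m$.
\item If $t=N-s<N/3$, at least $t(\delta-t/2)\ge tm$ edges are not inside $S$. Hence $e(S)-1\le m(s-2)$.
\end{itemize}
So $\cE$ is densest here too.

Finally, if the maximum degree is $\Delta$, then $2e(S)\le s\min\{s-1,\Delta\}$. Hence
\[
\frac{2e(S)-s}{s-2}\le\min\Big\{s,\frac{(\Delta-1)s}{s-2}\Big\}\le\Delta+1,
\]
and \eqref{cap} gives $C\ge1/(M(\Delta+1))$. By part 1 of the corollary, the complete graph on $\Delta+1$ nodes with disjoint labels attains this bound.

\section{Proof of Theorem~\ref{thm:und}}

Consider a matroid on $[n]$ with rank function $\rho$. It is \emph{almost entropic} if $\rho$ is a limit of positive multiples of functions $J\mapsto H(X_J)$, where $X_1,\dots,X_n$ are finite random variables. It is \emph{almost multilinear} if, for every $\epsilon>0$, there are an integer $c\ge1$ and subspaces $R_1,\dots,R_n$ of a vector space over some field such that
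\begin{equation}\label{aml}
|\dim R_J-c\rho(J)|\le\epsilon c\quad\text{for all }J\subseteq[n],\qquad\text{where }R_J=\sum_{j\in J}R_j.
\end{equation}

\begin{fact}[{\cite[Section 9]{KY}}, {\cite[Sections 6--7]{Yashfe}}]\label{fact:mat}
There are a finitely presented group with undecidable word problem and an algorithm that turns each word into a finite list of matroids of rank three, with the following properties. If the word is nontrivial in the group, some matroid on the list is almost multilinear. If it is trivial, no matroid on the list is almost entropic.
\end{fact}

The matroids are partial Dowling geometries. The construction and the first property are from \cite{KY}, and the second property is from \cite{Yashfe}.

Add $M-2$ coloops to each matroid, so that its rank is $M+1$. Both properties persist: coloops can be represented by new independent subspaces, and a restriction of an almost entropic matroid is almost entropic. It now suffices to compute, from a matroid of rank $M+1$, a graph in each of the three classes such that
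\begin{equation}\label{sandwich}
\text{almost multilinear}\ \Longrightarrow\ C=1/M\ \Longrightarrow\ \text{almost entropic}.
\end{equation}
A word is then nontrivial if and only if one of its graphs has $C=1/M$. Below, constants in $O(\cdot)$ depend only on the matroid.

\subsection{The Graph}

We first build a graph $G_0$ in the third class, naming nodes by their contents. It has a node $X_i$ for each $i\in[n]$ and a distinguished source $W_0$. For each pair $\alpha=(\cH,i)$, where $\cH$ is a hyperplane of the matroid and $i\notin\cH$, add the following.
\begin{itemize}
\item A \emph{gadget}, which is a complete bipartite graph with parts $\{P_{\alpha,1},\dots,P_{\alpha,M}\}$ and $\{Y_{\alpha,0},\dots,Y_{\alpha,M}\}$. The edge $\{P_{\alpha,s},Y_{\alpha,t}\}$ requests its own source $W_{\alpha,s,t}$. We write $Y_\alpha=Y_{\alpha,0}$.
\item An edge $\{Y_\alpha,X_i\}$ that requests $W_0$.
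\item An unqualified edge $\{Y_\alpha,X_j\}$ for each $j\in\cH$.
\end{itemize}
No node has a common source. Indeed, each $j$ lies in some hyperplane, and each gadget node has two edges with disjoint labels.

\subsection{From Codes to Matroids}

Take a code for $G_0$. Fix $\alpha$, let $S$ be the node set of its gadget, and put $\theta=H(V_S\mid W)\le L_Z$. Arguing as in \eqref{total} and then using \eqref{pair}, we get
\[
\theta+M(M+1)L\le H(V_S)\le H(Y_\alpha)+\sum_{s=1}^MH(P_{\alpha,s},Y_{\alpha,s})\le H(Y_\alpha)+M(L+\theta).
\]
Thus
\begin{equation}\label{full}
H(Y_\alpha)\ge M^2L-(M-1)L_Z.
\end{equation}
By Lemma~\ref{lem:basic}, $Y_\alpha$ is independent of $W$, so $H(Y_\alpha)\le L_Z$. Hence every code for $G_0$ has $L_Z\ge ML$.

Now suppose that $C=1/M$, and take a code with $L_Z\le(M+\epsilon)L$. Fix every source other than $W_0$ to zero. This changes neither the law of $Y_\alpha$ nor that of any unqualified pair, and $Y_\alpha$ stays independent of $W_0$. All contents are now functions of $(W_0,Z)$, so
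\begin{equation}\label{top}
H(X_{[n]})\le(M+1+\epsilon)L.
\end{equation}

Let $\alpha=(\cH,i)$. For $j\in\cH$ we have $H(X_j,Y_\alpha)\le L_Z$, so \eqref{full} gives $H(X_j\mid Y_\alpha)\le M\epsilon L$. Correctness gives $H(X_i\mid Y_\alpha)\ge H(W_0\mid Y_\alpha)=L$. Therefore
\[
H(X_i\mid X_\cH)\ge H(X_i\mid Y_\alpha)-H(X_\cH\mid Y_\alpha)\ge(1-nM\epsilon)L.
\]
If $i$ is outside the closure of a set $J$, some hyperplane contains $J$ and omits $i$. So $H(X_i\mid X_J)\ge(1-nM\epsilon)L$ for all such $i$ and $J$.

Given $J$, choose a basis of $J$ and extend it to a basis of the matroid. The chain rule along this basis gives
\begin{align*}
H(X_J)&\ge\rho(J)(1-nM\epsilon)L,\\
H(X_{[n]}\mid X_J)&\ge(M+1-\rho(J))(1-nM\epsilon)L.
\end{align*}
With \eqref{top}, these yield $H(X_J)/L=\rho(J)+O(\epsilon)$. Since $\epsilon$ is arbitrary, the matroid is almost entropic.

\subsection{From Matroids to Codes}

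Take subspaces that satisfy \eqref{aml} for a small $\epsilon$. By taking direct sums, we may assume $c\ge1/\epsilon$. A matroid representable over some field is representable over a finite field \cite{Rado}. Applying this to a list of basis vectors of the $R_i$, and extending the field, we may work over a large finite field $\mathbb F_q$.

Put $R=R_{[n]}$ and $R'=\bigcap_{(\cH,i)}(R_\cH+R_i)$. Each space in this intersection has codimension at most $2\epsilon c$ in $R$. So both $R$ and $R'$ have dimension $(M+1)c+O(\epsilon c)$, while $\dim R_\cH=Mc+O(\epsilon c)$. Set
\[
L=\min_\cH\min\big\{\dim R'-\dim R_\cH,\ \lfloor(\dim R_\cH)/M\rfloor\big\}=c+O(\epsilon c).
\]
For large $q$, the space $R'$ contains an $L$-dimensional subspace $R_0$ that meets every $R_\cH$ trivially. Identify $R$ with the space of linear forms in $(W_0,Z)$, in such a way that $R_0$ is the space of forms in $W_0$. Then $L_Z=\dim R-L=(M+O(\epsilon))L$.

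Let $X_i$ store a basis of $R_i$. For $\alpha=(\cH,i)$, let $Y_\alpha$ store a basis of $R_\cH$. Since $R_\cH\cap R_0=0$, the vector $Y_\alpha$ is uniform and independent of $W$. It determines $X_j$ for $j\in\cH$, so the unqualified edges are secure. Since $R_0\subseteq R_\cH+R_i$, the pair $(Y_\alpha,X_i)$ determines $W_0$, and it involves no other source.

For the gadget, take disjoint blocks $y_1,\dots,y_M$ of $L$ symbols of $Y_\alpha$, and set
\[
P_{\alpha,s}=y_s+W_{\alpha,s,0},\qquad Y_{\alpha,t}=(P_{\alpha,s}+W_{\alpha,s,t})_{s\in[M]}\quad(1\le t\le M).
\]
Each $Y_{\alpha,t}$, $0\le t\le M$, is uniform for every value of $W$. The pairs $(P_{\alpha,s},Y_{\alpha,t})$ and $(W_{\alpha,s,t},Y_{\alpha,t})$ determine each other. So the gadget edges are correct and secure. Letting $\epsilon\to0$ gives $C=1/M$, which proves \eqref{sandwich} for $G_0$.

\subsection{The First Two Classes}

Form $G_1$ by adding to $G_0$ a separate path of three edges, labeled by disjoint sets $J_1,J_2,J_3$ of $M$ new sources each. Its middle edge has $|g(e)|=M$, and only its two degenerate ends have common sources. So $G_1$ is in the second class.

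Every code for $G_0$ has at least $ML$ key symbols. Let $Z'$ consist of $ML$ of them, and store
\[
W_{J_1},\qquad Z',\qquad Z'+W_{J_2},\qquad W_{J_3}
\]
along the path. This extends the code to $G_1$. Conversely, fixing the new sources to zero turns a code for $G_1$ into one for $G_0$. The two capacities are therefore equal.

Next, give color $i$ to $X_i$ and to all nodes of the gadgets $(\cH,i)$. The qualified edges of $G_0$ are exactly those whose ends have the same color. Introduce new source indices $c_1,\dots,c_n$ and a set $\Gamma$ of $M-2$ further ones. Form $G_2$ from $G_1$ by adding $\Gamma\cup\{c_i,c_j\}$ to the label of every edge of $G_0$ whose ends have colors $i$ and $j$. Every label now has exactly $M$ elements, and the path still gives $D=M$. So $G_2$ is in the first class.

A code for $G_1$ becomes a code for $G_2$ when each node of color $i$ also stores $W_{\Gamma\cup\{c_i\}}$. Fixing the new sources to zero gives the converse. Hence $G_0$, $G_1$ and $G_2$ have the same capacity, and \eqref{sandwich} holds for all three. This completes the proof.

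\section{Discussion}

The internal edge criterion of \cite{Li} remains valid with common sources and unequal labels, as long as the graph is evenly loaded. In that class, a violation along a path of length $d$ costs at least $L/(d-1)$ additional key symbols. No computable criterion covers all graphs, already for $M=2$. Below the extremal rate, the rank function \eqref{rank} takes over the role of connectivity in the code construction.

We have not shown the condition of Theorem~\ref{thm:ach} to be necessary outside the cases treated here. For disjoint labels on a graph with a cycle, if no densest edge set has a fractional perfect matching, we determine $C$ only within a factor of two. Theorem~\ref{thm:und} does not exclude an exact formula in that case, because its graphs request $W_0$ on many edges. It also remains open whether the codes of Theorem~\ref{thm:ach} exist in every characteristic.

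\end{document}
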